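# On the power of valid constraints for MAX CUT in low dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite relaxation of MAX CUT assigns a unit vector to each vertex. It can be strengthened by all valid constraints that involve at most $k$ vertices. Feige and Schechtman observed that for $k=3$ there is no integrality gap if an optimal solution lies in a plane. We ask how large $k$ must be for the same to hold in dimension $d$, and prove the following results:

1. The least $k$ for which the constraints on $k$ vertices imply *all* valid constraints, for every solution of dimension at most $d$, is $(\frac12+o(1))\,d\ln d/\ln\ln d$.
2. At or above this threshold, a hyperplane rounds any optimal solution of dimension at most $d$ to a maximum cut. For $d\ge2$ and every $k\ge d+2$ below the threshold, some simple graph has both an optimal solution of dimension at most $d$ and an integrality gap.
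3. Let $\epsilon$ lie between $1/d$ and a small absolute constant. The least $k$ that guarantees a cut of at least $1-\epsilon$ times the value of every feasible solution of dimension at most $d$ is $\Theta(d\ln(1/\epsilon)/\ln\ln(1/\epsilon))$.

## 1 The Semidefinite Program with Valid Constraints

A *configuration* assigns a unit vector $v_i$ to each element $i$ of a finite set $V$ of vertices. Its *dimension* is the dimension of the span of these vectors. Its value on a graph $G(V,E)$ is

$$\mathrm{val}=\sum_{(i,j)\in E}\frac{1-v_i\cdot v_j}{2}.$$

Configurations of dimension one are cuts, and the largest value among them is denoted by opt. Goemans and Williamson [12] maximize val over all configurations, which is a semidefinite program, and then split the vectors by a random hyperplane through the origin. The expected size of the resulting cut is at least $\alpha\cdot\mathrm{val}$, where $\alpha\simeq0.87856$. We write hyp for the size of the cut given by the best such hyperplane.

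A *valid constraint* is a linear inequality in the products $v_i\cdot v_j$, with coefficients of either sign, that holds for all cuts. By the separation theorem, a configuration satisfies all valid constraints on a set $S\subseteq V$ if and only if there is a random $x\in\{\pm1\}^S$ with

$$\mathbb E[x_ix_j]=v_i\cdot v_j\qquad\text{for all } i,j\in S. \tag{1}$$

In this case we say that $S$ is *exact*. The configuration is *exact* if $V$ is exact, and it is *$k$-valid* if every set of at most $k$ vertices is exact.

**The program $\mathrm{SDP}_k$:** maximize val over all $k$-valid configurations.

We denote the optimum by $\mathrm{sdp}_k$. The program $\mathrm{SDP}_3$ is the relaxation with triangle constraints. The whole sequence is known as the exact subgraph hierarchy [1].

## 2 Research questions

Feige and Schechtman [11] proved that the integrality ratio of the basic relaxation is $\alpha$. The ratio of $\mathrm{SDP}_k$ is also $\alpha$ for every fixed $k$ [15, 18]. Low dimensional solutions can behave better. Proposition 12 of [11] says that if $\mathrm{SDP}_3$ has an optimal solution in the plane, then $\mathrm{sdp}_3=\mathrm{opt}$. We study what becomes of this statement in higher dimension.

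**Question:** How many vertices must the constraints involve in order to remove the integrality gap of all $d$-dimensional solutions?

Two quantities make this precise.

- $h(d)$ is the least $k$ such that every $k$-valid configuration of dimension at most $d$ is exact.
- $h(d,\epsilon)$ is the least $k$ such that $\mathrm{opt}\ge(1-\epsilon)\mathrm{val}$ for every graph and every $k$-valid configuration of dimension at most $d$ on its vertices.

The number of vertices is unrestricted in both definitions. The answer turns out to be slightly more than linear in $d$, for reasons that involve the prime numbers.

**Theorem 1** *As $d\to\infty$,*

$$h(d)=\Big(\frac12+o(1)\Big)\frac{d\ln d}{\ln\ln d}.$$

The same threshold governs optimal solutions.

**Theorem 2** *If $k\ge h(d)$, then every optimal solution of $\mathrm{SDP}_k$ of dimension at most $d$ has $\mathrm{hyp}=\mathrm{opt}=\mathrm{sdp}_k$. If $d\ge2$ and $d+2\le k<h(d)$, then there is a simple graph for which $\mathrm{SDP}_k$ has an optimal solution of dimension at most $d$ and $\mathrm{sdp}_k>\mathrm{opt}$.*

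We also determine how quickly the gap closes as $k$ approaches the threshold.

**Theorem 3** *There are constants $c,C,\epsilon_0>0$ such that whenever $1/d\le\epsilon\le\epsilon_0$,*

$$c\,d\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\le h(d,\epsilon)\le C\,d\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

*Moreover, for all $d$ and $0<\epsilon\le\epsilon_0$, if $k$ is at least the right hand side, then every $k$-valid configuration of dimension at most $d$ satisfies $\mathrm{hyp}\ge\mathrm{val}-\epsilon|E|/2$.*

This bears on another result of [11]. Theorem 19 there gives optimal solutions for which even the best hyperplane achieves a ratio close to $\alpha$. Its proof closes with a warning that constraints with many terms may force the dimension to be too large for the argument. Theorem 3 shows that no other construction avoids this. An optimal solution has $\mathrm{val}\ge|E|/2$, so if it has dimension $d$ and $\mathrm{hyp}<0.99\,\mathrm{opt}$, it violates a valid constraint on $O(d)$ vertices.

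Theorem 1 can also be read as a statement about metrics.

**Corollary 4** *Let $h'(d)$ be the least $k$ with the following property: the squared Euclidean distance on a finite subset of $\mathbb R^d$ embeds isometrically in $\ell_1$ whenever its restriction to every set of at most $k$ points does. Then $h'(d)=(\frac12+o(1))\,d\ln d/\ln\ln d$.*

We know of no earlier study of $h(d)$ or $h(d,\epsilon)$. The basic relaxation in fixed dimension was studied in [5, 17]. Chang, Ghoshal and Lee [8] round $d$-dimensional solutions of $\mathrm{SDP}_3$ with ratio $\alpha+2^{-O(d)}$. Our upper bounds use more constraints and do not imply theirs. For lifted relaxations, rank conditions that force exactness were given by Anjos and Wolkowicz [3] and by Laurent [16]. Lifting makes our question much easier. If the distributions in (1) are required to agree on overlaps, as in the Sherali–Adams hierarchy, then $d+1$ vertices suffice, because the distribution on a basis extends linearly to every other vertex. Valid constraints impose no such agreement, and Theorem 1 measures what this costs.

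Several of our tools come from earlier work. The use of a lattice to study cuts goes back to Assouad's work on hypermetrics (see [9]). Aliev, Averkov, De Loera and Oertel [2] and Dubey and Liu [10] bound the size of minimal generating sets of lattices. For integer vectors with bounded entries they get $O(d\log d/\log\log d)$, and the upper bound in Theorem 1 is a close relative of this fact. We also borrow their extremal example, which has very large entries. We replace those entries by zeros and ones using lines in a finite plane, an idea taken from Bukh's constructions of low rank matrices [7]. Random parity equations are used as in [13, 19]. The main new ingredients are the amplification of Lemma 10 and the counting argument that gives the dependence on $\epsilon$.

### 2.1 Organization of this paper

Section 3 proves the upper bounds. Section 4.1 describes the amplification, and Sections 4.2 and 4.3 derive the two lower bounds from it. Section 4.4 passes from feasible solutions to optimal ones, and Section 4.5 proves Corollary 4. Four auxiliary lemmas are proved in the appendix.

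### 2.2 Notation and conventions

Different vertices may receive the same vector. We sometimes identify a configuration with its Gram matrix $Y$, so that a cut $x$ becomes the matrix $xx^T$. Logarithms and entropies are natural. We use the prime number theorem freely.

## 3 The Upper Bounds

In this section we fix a $(d+1)$-valid configuration whose span $U$ has dimension at most $d$. The plan is to find one small set $S$ whose cuts extend to all, or almost all, of $V$.

### 3.1 From cuts to hyperplanes

Distinguish a vertex $0$ and put $u_i=(v_0-v_i)/2$. For $S\subseteq V$ and $r\in U$ let

$$X(S)=\{r\in U:\ r\cdot u_i\in\{0,1\}\text{ for all }i\in S\},\qquad D(r)=\{i\in V:\ r\cdot u_i\notin\mathbb Z\}.$$

We call $D(r)$ the *defect* of $r$. The next lemma says that outside $S$ it is enough to control integrality.

**Lemma 5** *Suppose that $S$ is exact, contains $0$, and its vectors span $U$. Then there are a random $r\in X(S)$ and a random cut $y\in\{\pm1\}^V$, always given by a hyperplane, such that*

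$$|\mathbb E[y_iy_j]-v_i\cdot v_j|\le2(\eta_i+\eta_j)\quad\text{for all }i,j\in V,\qquad\text{where }\eta_i=\Pr[i\in D(r)].$$

**Proof:** Let $x$ be as in (1). For real coefficients $a_i$ we have

$$\mathbb E\Big(\sum_{i\in S}a_ix_i\Big)^2=\Big\|\sum_{i\in S}a_iv_i\Big\|^2. \tag{2}$$

So $x$ satisfies every linear relation among the vectors of $S$. Hence there is a unique $r\in U$ with $r\cdot v_i=x_0x_i$ for all $i\in S$. It lies in $X(S)$ and satisfies $r\cdot v_0=1$.

Put $Z_i=r\cdot v_i$ for all $i\in V$. Then $\mathbb E[Z_iZ_j]=v_i\cdot v_j$ for all $i,j$, since both sides are bilinear and they agree on a spanning set.

If $i\notin D(r)$, then $Z_i=1-2r\cdot u_i$ is an odd integer, and so $Z_i^2\ge1$. As $\mathbb EZ_i^2=1$, we get

$$\mathbb E|Z_i^2-1|=2\,\mathbb E\max(1-Z_i^2,0)\le2\eta_i.$$

Let $y$ be the cut given by a hyperplane whose normal is a small generic perturbation of $r$. Then $y_i$ is the sign of $Z_i$ whenever $Z_i\ne0$. Since $|Z_iZ_j|$ lies between $Z_i^2$ and $Z_j^2$,

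$$|Z_iZ_j-y_iy_j|=\big||Z_iZ_j|-1\big|\le|Z_i^2-1|+|Z_j^2-1|.$$

Taking expectations proves the lemma. □

With $S=V$, the lemma shows that an exact configuration has $\mathrm{hyp}\ge\mathrm{val}$. As $\mathrm{hyp}\le\mathrm{opt}\le\mathrm{sdp}_k$, this proves the first part of Theorem 2.

### 3.2 Choosing the set

By (2), the linear relations among the vectors of an exact set are the solutions of a homogeneous system with coefficients $\pm1$. Choose a basis of $U$ among the $v_i$, and apply this to the basis together with one more vertex. It follows that every $v_i$ has rational coordinates in this basis. Hence the $u_i$ generate a lattice $L$ of rank at most $d$.

We treat small primes first. Let $Q\ge8$ be an integer. For each prime $p<Q$ choose a set $B_p$ of at most $d$ vertices whose vectors $u_i$ span the $\mathbb F_p$-vector space $L/pL$. Let $S_0$ consist of the vertex $0$ and all the sets $B_p$.

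The $u_i$ with $i\in S_0$ generate a sublattice of finite index $I$, where $I$ has no prime factor below $Q$. In particular, the vectors $v_i$ with $i\in S_0$ span $U$. For $r\in X(S_0)$, all the numbers $r\cdot u_i \bmod 1$ lie in the group $\Gamma=I^{-1}\mathbb Z/\mathbb Z$. Every nonzero element of $\Gamma$ has order at least $Q$.

The *pattern* of $r$ on a set $T$ is the list $(r\cdot u_i\bmod1)_{i\in T}$. Fix an integer $m\ge1$. A set $T$ of $m$ vertices is *rich for $S$* if the sums of $Q$ elements of $X(S)$, with repetitions allowed, have at least $Q^m$ different patterns on $T$.

**Lemma 6** *Let $\Lambda=\ln(d/m)$ be sufficiently large, and let $Q=\lceil\Lambda/\ln\Lambda\rceil$. There is a set $S\supseteq S_0$ for which no set is rich, with*

$$|S|\le\Big(\frac12+o(1)\Big)\frac{d\Lambda}{\ln\Lambda}.$$

*The $o(1)$ term depends only on $\Lambda$ and tends to $0$ as $\Lambda\to\infty$.*

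**Proof:** As long as some set $T_j$ is rich for $S_{j-1}$, put $S_j=S_{j-1}\cup T_j$. Suppose that this can be done $N\ge1$ times. For each $j$ fix $Q^m$ sums of $Q$ elements of $X(S_{j-1})$ that have different patterns on $T_j$. Let $g_j$ be a uniformly random one of these sums, independently for each $j$, and let $g=g_1+\dots+g_N$.

The pattern of $g$ on $V$ determines all the $g_j$. Indeed, $g_2,\dots,g_N$ have zero pattern on $T_1$, so we can read off $g_1$, subtract it, and continue with $T_2$. Thus the pattern of $g$ has entropy $mN\ln Q$.

On the other hand, this pattern is determined by the at most $d$ integers $g\cdot u_i$ with $i\in B_2$, because these $u_i$ span $L$ over the rationals. Each such integer is a sum of $N$ independent variables with values in $[0,Q]$, so its variance is at most $NQ^2/4$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$. (Add an independent uniform variable in $[0,1]$ and compare with a Gaussian.) Therefore

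$$mN\ln Q\le\frac d2\ln(6NQ^2).$$

Write $\beta=mN/d$, so that $N=\beta e^\Lambda$. Using $\ln(6\beta)\le\beta+1$ we obtain

$$\beta(2\ln Q-1)\le\Lambda+1+2\ln Q.$$

So the process stops, after adding at most $(\frac12+o(1))d\Lambda/\ln\Lambda$ vertices. Finally, $|S_0|=O(dQ/\ln Q)=o(d\Lambda/\ln\Lambda)$. □

### 3.3 The exact version

**Proof of the upper bound in Theorem 1:** Apply Lemma 6 with $m=1$. Suppose that $r\in X(S)$ and $i\in D(r)$. Since $X(S)$ contains the zero vector, each of $0,r,2r,\dots,(Q-1)r$ is a sum of $Q$ elements of $X(S)$. They have different patterns on $\{i\}$, so $\{i\}$ is rich, which is a contradiction. Thus every element of $X(S)$ has empty defect. If the configuration is also $|S|$-valid, then Lemma 5 applies with all $\eta_i=0$, and the configuration is exact. □

### 3.4 The approximate version

For larger $m$ the set $S$ is smaller, but defects may remain. We show that they form a family of small VC dimension. The following lemma is proved in the appendix.

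**Lemma 7** *Let $Q\ge8$, and let $\Gamma$ be an abelian group whose nonzero elements have order at least $Q$. Let $W\subseteq\Gamma^{Qm}$ be a finite set with at least $2^{Qm}$ elements. Then there is a set of $m$ coordinates to which the sums of $Q$ elements of $W$ have at least $Q^m$ different restrictions.*

We also use the net theorem of [14, 6]. For a family of subsets of a finite probability space with VC dimension at most $s$, and for $0<\delta\le1/2$, some set of $O((s/\delta)\ln(1/\delta))$ points meets every member of measure at least $\delta$.

**Proof of the upper bounds in Theorem 3:** If $d\le\epsilon^{-2}$, then Section 3.3 gives $h(d)=O(d\ln(1/\epsilon)/\ln\ln(1/\epsilon))$, and we are done. Otherwise apply Lemma 6 with $m=\lceil\epsilon^2d\rceil$. Then $\Lambda=2\ln(1/\epsilon)-O(1)$, so $S$ has the required size.

The defects of the elements of $X(S)$ cannot shatter a set of $Qm$ vertices. If they did, $X(S)$ would have at least $2^{Qm}$ patterns on that set, and Lemma 7 would give a rich set.

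Let $\mu(i)=\deg(i)/(2|E|)$. By the net theorem there is a set $S'$ that meets each of these defects whose measure is at least $\epsilon/4$, with

$$|S'|=O(Qm\,\epsilon^{-1}\ln(1/\epsilon))=O(d).$$

If $r\in X(S\cup S')$, then $D(r)$ misses $S'$, and so $\mu(D(r))<\epsilon/4$.

For $C$ large enough, $S\cup S'$ has at most $k$ vertices and is exact. By Lemma 5,

$$\mathrm{hyp}\ge\mathrm{val}-\sum_{(i,j)\in E}(\eta_i+\eta_j)=\mathrm{val}-2|E|\,\mathbb E\,\mu(D(r))\ge\mathrm{val}-\epsilon|E|/2.$$

If $\mathrm{val}\ge|E|/2$, this is at least $(1-\epsilon)\mathrm{val}$. Otherwise $\mathrm{opt}\ge|E|/2>\mathrm{val}$. □

## 4 The Lower Bounds

Let $P$ be a product of distinct primes $p_1,\dots,p_\kappa$, and put $c_i=P/p_i$. A real number $t$ is an integer if and only if all of $c_1t,\dots,c_\kappa t$ are integers. None of these $\kappa$ conditions can be dropped: without the $j$th one, any multiple of $1/p_j$ passes. This is the example of [2, 10]. It suggests spending $\kappa$ vertices on each dimension.

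There are two obstacles. First, a vertex takes only two values, whereas $c_it$ is large. We cancel $c_it$ against a sum of auxiliary bits, which are shared among many variables $t$ and so cost few dimensions. Second, the distributions that we use for different sets of vertices must all have exactly the same second moments. For this we use two lemmas, which are proved in the appendix.

**Lemma 8** *Consider a two-sided infinite arithmetic progression with difference $g$. For all real $\mu$ and all $\sigma\ge g/2$, there is a random variable with mean $\mu$ and variance $\sigma^2$ whose values lie in the progression and within distance $3\sigma$ of $\mu$.*

**Lemma 9** *For any $\pi_1,\dots,\pi_M\in[0,1]$ there are pairwise independent events with these probabilities, such that the number of events that occur never exceeds $\sum_a\pi_a+5\sqrt M$.*

### 4.1 Amplifying a configuration

**Definition 1** *A configuration $w_1,\dots,w_M$ is* $K$-flexible *if for every set $A$ of at most $K$ indices there is a random $\xi\in[-2,2]^M$ such that $\xi_a\in\{\pm1\}$ for all $a\in A$, and $\mathbb E[\xi_a\xi_b]=w_a\cdot w_b$ for all $a,b$.*

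Multiplying $\xi$ by an independent random sign, we may assume that $\mathbb E\xi=0$.

An *odd combination* is a linear combination with integer coefficients whose sum is odd. Its *weight* is the sum of the absolute values of the coefficients. On a cut, an odd combination evaluates to an odd integer.

**Lemma 10** *Let $w_1,\dots,w_M$ be $K$-flexible, with $K\ge5\sqrt M+1$. Let $\kappa\ge4$ be an integer, let $P$ be the product of the first $\kappa$ primes larger than $\kappa$, and let $q\ge\kappa P$ be a prime. Then there is a configuration with the following properties.*

1. *Its dimension is at most $1+M(q^2+\kappa Pq)$.*
2. *It is $k$-valid for $k=\lfloor\kappa q^2(K-5\sqrt M)\rfloor$.*
3. *Its vectors have odd combinations $\tilde w_1,\dots,\tilde w_M$, each of weight at most $q^4$, such that*

$$\tilde w_a\cdot\tilde w_b=(1-\kappa^{-2})\,w_a\cdot w_b+\kappa^{-2}\delta_{ab}. \tag{3}$$

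**Proof:** Denote the primes by $p_1<\dots<p_\kappa$. Put $c_i=P/p_i$ and $\lambda=\sqrt{1-\kappa^{-2}}$. In the plane $\mathbb F_q^2$ we use only the $Pq$ lines with slopes $0,\dots,P-1$. Each point is on $P$ of these lines, and two different points are on at most one common line.

*The vertices.* For $1\le a\le M$, $1\le i\le\kappa$, each point $y$ and each line $\ell$, introduce real variables $t_{a,y}$ and $s_{a,i,\ell}$. Define

$$z_{a,i,y}=\sum_{\ell\ni y}s_{a,i,\ell}-c_i\,t_{a,y}. \tag{4}$$

The vertices are the following affine functions of the variables: the constant $1$, all the functions $1-2s_{a,i,\ell}$, and all the functions $1-2z_{a,i,y}$.

For each set $S$ of at most $k$ vertices we construct a random assignment to the variables under which every function in $S$ equals $\pm1$. We then check that the first and second moments of the assignment do not depend on $S$.

*The random assignment.* Call a point $y$ *complete for $a$* if $S$ contains all $\kappa$ vertices $1-2z_{a,i,y}$. Let $\pi_a$ be the fraction of points that are complete for $a$. Then $\sum_a\pi_a\le|S|/(\kappa q^2)\le K-5\sqrt M$. We proceed in four steps. Within each of steps 3 and 4, the choices are independent given the earlier steps, except where stated.

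1. Choose pairwise independent uniform points $y_1,\dots,y_M$ such that the set $A=\{a: y_a\text{ is complete for }a\}$ always has at most $K$ elements. To do so, draw $A$ by Lemma 9. Then draw each $y_a$ independently and uniformly from the complete points if $a\in A$, and from the other points if $a\notin A$.

2. Draw $\xi$ as in Definition 1 for the set $A$, with mean zero.

3. For each $a$, choose $\theta_a$ with mean $\lambda\xi_a$ and variance $\kappa^{-2}$, as follows. If $a\in A$, let $\theta_a\in\{\pm1\}$ have this mean. Its variance is then $1-\lambda^2=\kappa^{-2}$. If $a\notin A$, let $j(a)$ be the first index $j$ for which $1-2z_{a,j,y_a}\notin S$, and use Lemma 8 to choose $\theta_a\in1+(2/p_{j(a)})\mathbb Z$. In both cases $|\theta_a|\le3$. Put
$$\tau_a=(\theta_a+5)/2\in[1,4],\qquad t_{a,y_a}=\tau_a,\qquad t_{a,y}=0\ \text{ for }y\ne y_a.$$

4. For each pair $(a,i)$, choose $\zeta_{a,i}$ with mean $1/2$ and variance $1/4$ such that $N_{a,i}=c_i\tau_a+\zeta_{a,i}$ is an integer. If $c_i\tau_a$ is an integer, take $\zeta_{a,i}$ uniform in $\{0,1\}$. Otherwise use Lemma 8, which gives $\zeta_{a,i}\in[-1,2]$. Since $p_i\ge5$,
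$$0\le c_i-1\le N_{a,i}\le4c_i+2\le P.$$
Given $N_{a,i}$, choose a uniformly random set of $N_{a,i}$ lines through $y_a$. Put $s_{a,i,\ell}=1$ for these lines, and $s_{a,i,\ell}=0$ for all other lines.

*The functions in $S$ equal $\pm1$.* Every $s_{a,i,\ell}$ is $0$ or $1$. If $y\ne y_a$, then $t_{a,y}=0$ and at most one line chosen for $(a,i)$ contains $y$, so $z_{a,i,y}\in\{0,1\}$. The remaining values are $z_{a,i,y_a}=\zeta_{a,i}$.

If $a\in A$, then $\tau_a$ is an integer, and all $\zeta_{a,i}$ are in $\{0,1\}$. If $a\notin A$, then $\tau_a$ is a multiple of $1/p_{j(a)}$, so $c_i\tau_a$ is an integer for every $i\ne j(a)$. Thus only $z_{a,j(a),y_a}$ can be outside $\{0,1\}$, and its vertex is not in $S$.

*The moments do not depend on $S$.* Condition on $y_1,\dots,y_M$. By steps 2 and 3,

$$\mathbb E\theta_a=0,\qquad\mathbb E[\theta_a\theta_b]=\lambda^2w_a\cdot w_b+\kappa^{-2}\delta_{ab}. \tag{5}$$

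Given steps 1–3, the $\zeta_{a,i}$ are independent, with fixed means and variances. So, conditionally on the points, all first and second moments of the numbers $\tau_a$ and $N_{a,i}$ are constants that depend neither on $S$ nor on the points.

Next condition also on these numbers. For different lines $\ell,\ell'$ through $y_a$,

$$\mathbb Es_{a,i,\ell}=\mathbb Es_{a,i,\ell}^2=\frac{N_{a,i}}P,\qquad\mathbb E[s_{a,i,\ell}s_{a,i,\ell'}]=\frac{N_{a,i}(N_{a,i}-1)}{P(P-1)}.$$

The lines chosen for different pairs $(a,i)$ are independent. Hence the conditional expectation of any monomial of degree at most two in the variables $s,t$ is a polynomial of degree at most two in the $\tau_a$ and $N_{a,i}$. Its coefficients depend only on the monomial and on the points $y_a$ for the at most two indices $a$ that occur in it.

Average first over the numbers $\tau_a,N_{a,i}$, and then over these at most two points, which are uniform and independent. The result does not depend on $S$.

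*The vectors.* We now have a single positive semidefinite form $\langle F,F'\rangle=\mathbb E[FF']$ on the affine functions of the variables. After dividing by its null space we get a Euclidean space of dimension at most $1+M(q^2+\kappa Pq)$. The vector of a vertex is the class of its function. It is a unit vector, as we see by letting $S$ consist of that vertex. For every $S$ of size at most $k$, the functions in $S$ are random signs that satisfy (1). This proves properties 1 and 2.

Let $\tilde w_a$ be the class of $2\sum_yt_{a,y}-5$. This function evaluates to $\theta_a$, so (5) gives (3).

To write $\tilde w_a$ as an odd combination, choose $0<b_i<p_i$ with $b_ic_i\equiv1\pmod{p_i}$. Then $\sum_ib_ic_i=1+fP$ for an integer $0\le f<\kappa$. Subtract $fp_1$ from $b_1$. Now $\sum_ib_ic_i=1$ and $\sum_i|b_i|\le2\kappa p_\kappa\le q$. By (4),

$$2\sum_yt_{a,y}-5=-5+\sum_y\sum_ib_i\Big(\sum_{\ell\ni y}2s_{a,i,\ell}-2z_{a,i,y}\Big).$$

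Each function $2s_{a,i,\ell}$ or $2z_{a,i,y}$ is a difference of two vertices. So this is an integer combination of vertices whose coefficients sum to $-5$. Its weight is at most $5+2q^3(P+1)\le q^4$. □

The primes in Lemma 10 lie between $\kappa$ and $O(\kappa\ln\kappa)$. Therefore

$$\ln P=(1+o(1))\,\kappa\ln\kappa. \tag{6}$$

### 4.2 The exact version

**Proof of the lower bound in Theorem 1:** Let $M\ge3$ be odd, and let $w_1,\dots,w_M$ be the unit vectors of a regular simplex centered at the origin. Thus $\sum_aw_a=0$, and $w_a\cdot w_b=-1/(M-1)$ for $a\ne b$.

This configuration is $(M-1)$-flexible. By symmetry it suffices to consider $A=\{1,\dots,M-1\}$. Let $\xi_M$ equal $0$ with probability $3/4$, and equal each of $\pm2$ with probability $1/8$. Let the other coordinates be uniformly random signs subject to $\sum_a\xi_a=0$. Then $\mathbb E\xi_a^2=1$ for all $a$. The equations $\sum_b\mathbb E[\xi_a\xi_b]=0$ and the symmetry among the first $M-1$ coordinates give $\mathbb E[\xi_a\xi_b]=-1/(M-1)$ for all $a\ne b$.

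Fix a small $\gamma>0$ and let $d$ be large. We choose the parameters as follows.

- $\kappa=\lfloor(\frac12-\gamma)\ln d/\ln\ln d\rfloor$.
- $M$ is the odd number in $\{\kappa,\kappa+1\}$.
- $q$ is the largest prime with $Mq^2\le(1-\gamma)d$.

Then $Mq^2=(1-\gamma-o(1))d$. By (6) we have $P=d^{1/2-\gamma+o(1)}$, and so $\kappa P=o(q)$. Lemma 10 gives a configuration of dimension at most $(1+o(1))Mq^2\le d$. It is $k$-valid for

$$k=(1-o(1))\,\kappa Mq^2=\Big((1-\gamma)\big(\tfrac12-\gamma\big)-o(1)\Big)\frac{d\ln d}{\ln\ln d}.$$

By (2), every odd combination of the vectors of an exact configuration has norm at least $1$. But $\sum_a\tilde w_a$ is an odd combination, and by (3) its squared norm is $M/\kappa^2<1$. So the configuration is not exact, and $h(d)>k$. Now let $\gamma\to0$. □

### 4.3 The approximate version

We first explain how a violated constraint gives a simple graph. Let

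$$\Phi(Y)=\text{const}+\sum_{i<j}a_{ij}Y_{ij}$$

have integer coefficients $a_{ij}$. Form a graph $G_\Phi$ by joining each pair $i<j$ by $|a_{ij}|$ paths through new vertices. The paths have length three if $a_{ij}>0$, and length two if $a_{ij}<0$.

**Lemma 11** *There is a constant $c_\Phi$ with the following properties. Every $k$-valid configuration $Y$ on the original vertices extends to a $k$-valid configuration on $G_\Phi$, of the same dimension and of value $c_\Phi-\Phi(Y)/2$. If $k\ge4$, then no $k$-valid extension has a larger value. In particular, $\mathrm{opt}=c_\Phi-\min_x\Phi(xx^T)/2$.*

**Proof:** Along each path from $i$ to $j$, give the internal vertices the vectors $-v_i$ and then, if there is a second one, $v_i$. Adding copies and negations preserves both dimension and $k$-validity. A path of length three contributes $(5-Y_{ij})/2$, and a path of length two contributes $(3+Y_{ij})/2$.

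In any cut, these expressions are upper bounds on the number of cut edges of the path. The bounds are thus valid constraints on at most four vertices. Summing over the paths proves the lemma. □

To obtain a gap that does not shrink with $d$, we amplify a system of parity equations. The following standard lemma is proved in the appendix.

**Lemma 12** *There is a constant $c_1>0$ such that for all large $n$ there are $8n$ linear forms $\phi_1,\dots,\phi_{8n}$ in $n$ variables, each having four nonzero coefficients, equal to $\pm\frac12$, with the following properties.*

1. *For every $x\in\{\pm1\}^n$, at least $2n$ of the integers $\phi_j(x)$ are even.*
2. *For every nonempty set of at most $c_1n$ forms, the symmetric difference of their supports has more than two elements.*

**Proof of the lower bound in Theorem 3:** Let $w_1,\dots,w_n$ be orthonormal, and put $w_{n+j}=\phi_j(w_1,\dots,w_n)$. This is a configuration of $M=9n$ unit vectors.

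We claim that it is $\lfloor c_1n\rfloor$-flexible. For $x\in\{\pm1\}^n$, the condition $\phi_j(x)\in\{\pm1\}$ prescribes the product of four coordinates, so it is a linear equation over $\mathbb F_2$. Given $A$, impose these equations for all $j$ with $n+j\in A$. By property 2 their left hand sides are linearly independent, and no combination of them involves exactly two variables. So the system is solvable, and a uniformly random solution has $\mathbb E[x_ax_b]=\delta_{ab}$. The vector $\xi=(x,\phi_1(x),\dots,\phi_{8n}(x))$ proves the claim.

Apply Lemma 10, and let $\omega_a$ be the coefficient vector of $\tilde w_a$. Define

$$\psi_j=2\omega_{n+j}-2\phi_j(\omega_1,\dots,\omega_n),\qquad\Phi(Y)=\sum_{j=1}^{8n}\psi_j^TY\psi_j.$$

Each $\psi_j$ is an integer vector of weight at most $6q^4$. For the amplified configuration, (3) shows that each term of $\Phi$ equals $8/\kappa^2$. Hence $\Phi\le4n$ for this configuration.

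For a cut $x$ of the amplified vertex set, all the numbers $\omega_a\cdot x$ are odd. An odd number is congruent to $\pm1$ modulo $4$, and changing an argument of $\phi_j$ by a multiple of $4$ preserves the parity of its value. By property 1, $\phi_j(\omega_1\cdot x,\dots,\omega_n\cdot x)$ is therefore even for at least $2n$ indices $j$. For these indices $|\psi_j\cdot x|\ge2$, so $\Phi(xx^T)\ge8n$.

The graph $G_\Phi$ has at most $3\cdot8n\cdot(6q^4)^2=864nq^8$ edges, and Lemma 11 gives $\mathrm{val}-\mathrm{opt}\ge2n$. Thus

$$\mathrm{opt}\le\Big(1-\frac1{432q^8}\Big)\mathrm{val}.$$

It remains to choose the parameters. Take

$$\kappa=\Big\lfloor\frac{\ln(1/\epsilon)}{16\ln\ln(1/\epsilon)}\Big\rfloor,\qquad q\in[\kappa P,2\kappa P]\text{ prime},\qquad n=\Big\lfloor\frac d{19q^2}\Big\rfloor.$$

By (6), $q=\epsilon^{-1/16+o(1)}$. So for small $\epsilon_0$ we have $432q^8<1/\epsilon$, and $n$ is large because $d\ge1/\epsilon$. The dimension is at most $1+18nq^2\le d$. The configuration is $k$-valid for $k=\lfloor\kappa q^2(\lfloor c_1n\rfloor-15\sqrt n)\rfloor=\Omega(\kappa d)$. □

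### 4.4 Making the solution optimal

The configurations above are feasible, but the optimum of $\mathrm{SDP}_k$ could be attained only in a higher dimension. We prevent this by adding a penalty for breaking their linear relations. For general semidefinite programs a finite penalty need not enforce a relation. Here it does, because the valid constraints define a polytope.

**Proof of the second part of Theorem 2:** Since $k<h(d)$, there is a $k$-valid Gram matrix $Y_0$ of rank at most $d$ that is not exact. Choose a linear function $\Phi$ with integer coefficients such that $\Phi(Y_0)<\min_x\Phi(xx^T)$.

As in Section 3.2, the kernel of $Y_0$ is spanned by finitely many integer vectors $a$, each supported on at most $d+1$ vertices. Let $\Psi(Y)=\sum_aa^TYa$.

Let $\mathcal P$ be the polytope of symmetric matrices whose principal submatrices of order at most $k$ are convex combinations of cut matrices. On $\mathcal P$ every term of $\Psi$ is nonnegative. Let $\mathcal F$ be the face on which $\Psi=0$. It contains $Y_0$.

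Every $Y\in\mathcal F$ vanishes on the kernel of $Y_0$. To see this, fix one of the vectors $a$ and a vertex $j$. Since $k\ge d+2$, there is a random cut $x$ that represents $Y$ on the support of $a$ together with $j$. As $\mathbb E(a\cdot x)^2=0$, we get $(Ya)_j=\mathbb E[x_j(a\cdot x)]=0$.

In what follows, implied constants may depend on $\mathcal P,Y_0,\Phi,\Psi$, but not on $Y$. Let $Y\in\mathcal P$ be positive semidefinite, and write it as a convex combination of the extreme points of $\mathcal P$. Those outside $\mathcal F$ have total weight $O(\Psi(Y))$. Replace each of them by $Y_0$. This gives $Y'\in\mathcal F$ with $\|Y'-Y\|=O(\Psi(Y))$, so the eigenvalues of $Y'$ are at least $-O(\Psi(Y))$.

The matrix $Y'$ vanishes on the kernel of $Y_0$, and $Y_0$ is positive definite on the orthogonal complement of this kernel. Hence for some $0\le\gamma=O(\Psi(Y))$ the matrix

$$Y''=\frac{Y'+\gamma Y_0}{1+\gamma}\in\mathcal F$$

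is positive semidefinite. It satisfies $\Phi(Y'')\le\Phi(Y)+O(\Psi(Y))$.

It follows that for a large integer $H$, every minimizer of $\Phi+H\Psi$ over the $k$-valid configurations lies in $\mathcal F$, and so has rank at most $d$. The minimum is at most $\Phi(Y_0)$, which is smaller than the value of $\Phi+H\Psi$ on any cut. By Lemma 11, the graph $G_{\Phi+H\Psi}$ has the required properties. □

### 4.5 Squared Euclidean distances

**Proof of Corollary 4:** A distance on a finite set embeds isometrically in $\ell_1$ if and only if it is a nonnegative combination of cut semimetrics [9].

Let $\rho$ be the matrix of squared distances of a finite set in $\mathbb R^d$. Suppose that all its subsets of size at most $k=\max(h(d+2),d+2)$ embed in $\ell_1$. Let $J$ be the all ones matrix. For small $\delta>0$, all principal submatrices of $Y=J-2\delta\rho$ of order at most $k$ are convex combinations of cut matrices.

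The columns of $Y$ lie in the span of the all ones vector, the vector of squared norms and the $d$ coordinate vectors. So $Y$ has rank at most $d+2$, and all its principal minors are nonnegative. Thus $Y$ is a $k$-valid configuration of dimension at most $d+2$. It is therefore exact, and $\rho$ embeds in $\ell_1$. Hence $h'(d)\le k$.

Conversely, take a configuration of dimension at most $d$ that is $(h(d)-1)$-valid and not exact, and add the vector $-v_0$. Let $\rho(v,v')=\|v-v'\|^2/4$. Every set of at most $h(d)-1$ points embeds in $\ell_1$. Suppose that $\rho$ is a nonnegative combination of nontrivial cut semimetrics. Since

$$\rho(v_0,v_i)+\rho(v_i,-v_0)=\rho(v_0,-v_0)=1\quad\text{for all }i,$$

each cut with positive weight separates $v_0$ from $-v_0$, and the weights sum to $1$. This makes the configuration exact, which is a contradiction. So $h'(d)\ge h(d)$, and Theorem 1 completes the proof. □

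## 5 Conclusions

For $d$-dimensional solutions, the strength of the valid constraints on $k$ vertices is governed by the ratio $k/d$. A large constant ratio already lets the best hyperplane recover almost all of the value of an optimal solution. The worst gap among feasible solutions then falls faster than exponentially in $k/d$, and it vanishes when $k/d$ reaches $(\frac12+o(1))\ln d/\ln\ln d$.

Several questions remain. We have not found the leading constant in Theorem 3. The lower bound in that theorem concerns feasible solutions. The penalty of Section 4.4 produces optimal solutions with a positive gap, but we do not control how much of the gap survives. Finally, our upper bounds say nothing when $k\le d$, and it would be interesting to connect them with the result of [8] for $k=3$.

## 6 Appendix – proofs of auxiliary lemmas

### 6.1 For the upper bounds

**Proof of Lemma 7:** The argument is a variant of order shattering [4]. We define recursively when a nonempty set $W\subseteq\Gamma^s$ *branches* on a set $T$ of coordinates. It always branches on the empty set. If $i$ is the smallest element of $T$, then $W$ branches on $T$ when there are two different values $a$ for which $\{w\in W:w_i=a\}$ is nonempty and branches on $T\setminus\{i\}$. A set that branches on $T$ also branches on every initial segment of $T$.

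*Claim 1: if $W_1,\dots,W_Q$ all branch on $T$, then $W_1+\dots+W_Q$ has at least $Q^{|T|}$ restrictions to $T$.*

We use induction on $|T|$. Let $a_j\ne b_j$ be the two values for $W_j$ at the first coordinate of $T$. Adding $\{a_j,b_j\}$ to a nonempty finite subset of $\Gamma$ increases its size, unless the subset is invariant under the shift by $b_j-a_j$. In that case it already has at least $Q$ elements. Hence $\sum_j\{a_j,b_j\}$ has at least $Q$ elements. Fix one representation of each, and apply the induction hypothesis to the corresponding $Q$ fibers. This proves Claim 1.

*Claim 2: one can assign to each $w\in W$ a set $T(w)$ on which $W$ branches, so that $w$ is determined by $T(w)$ and the restriction of $w$ to $T(w)$.*

We use induction on $s$, the case $s=0$ being trivial. Split $W$ into fibers according to the first coordinate, and apply the induction hypothesis to each fiber on the other coordinates. Suppose that $w$ receives the set $T$ in its fiber. If another fiber also branches on $T$, put $T(w)=\{1\}\cup T$. Otherwise put $T(w)=T$. In the first case the restriction reveals the fiber of $w$. In the second case that fiber is the only one that branches on $T$. Within its fiber, $w$ is determined by induction. This proves Claim 2.

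Now take $s=Qm$ and suppose that the lemma fails for $W$. By Claim 1, $W$ branches only on sets of size less than $m$. There are at most $(eQ)^m$ such sets. On each of them $W$ has fewer than $Q^m$ restrictions, because the $Q$-fold sumset contains a translate of $W$. By Claim 2,

$$2^{Qm}\le|W|\le(eQ^2)^m,$$

which is false for $Q\ge8$. □

### 6.2 For the lower bounds

**Proof of Lemma 8:** If $a\le\mu\le b$ and $a<b$, the distribution on $\{a,b\}$ with mean $\mu$ has variance $(\mu-a)(b-\mu)$. For consecutive terms $a,b$ of the progression this is at most $g^2/4\le\sigma^2$. For the nearest terms at distance at least $\sigma$ on the two sides of $\mu$, it is at least $\sigma^2$. All these terms are within distance $\sigma+g\le3\sigma$ of $\mu$. A suitable mixture of the two distributions has variance $\sigma^2$. □

**Proof of Lemma 9:** First consider $n$ events with a common probability $\pi>0$. Let $Z^*$ have mean $1+(n-1)\pi$ and be supported on the floor and the ceiling of this number. Define $Z$ by

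$$\Pr[Z=j]=\frac{n\pi}j\Pr[Z^*=j]\quad\text{for }j\ge1,$$

with the remaining probability at $0$. To see that this is a distribution, let $B$ be binomial with parameters $n-1$ and $\pi$. The variable $1+B$ is integer valued and has the same mean as $Z^*$. By the convexity of $1/j$,

$$n\pi\,\mathbb E\frac1{Z^*}\le n\pi\,\mathbb E\frac1{1+B}=1-(1-\pi)^n\le1.$$

We have $\mathbb EZ=n\pi$, $\mathbb E[Z(Z-1)]=n(n-1)\pi^2$ and $Z\le\min(n,n\pi+2)$. Let a uniformly random set of $Z$ events occur. The events then have probability $\pi$ and are pairwise independent.

In general let $R=\lceil\sqrt M\rceil$, and round each $\pi_a$ up to the nearest $\pi_a'\in\{1/R,2/R,\dots,1\}$. Apply the construction independently to the at most $R$ groups with equal $\pi'_a$. Then keep each occurring event $a$ independently with probability $\pi_a/\pi'_a$. The resulting events are pairwise independent and have the right probabilities. The number that occur is at most

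$$\sum_a\pi_a+M/R+2R\le\sum_a\pi_a+5\sqrt M.\qquad\square$$

**Proof of Lemma 12:** Choose the supports and the signs uniformly and independently. For a fixed $x$, the integers $\phi_j(x)$ are even independently with probability $1/2$. By Hoeffding's inequality, fewer than $2n$ of them are even with probability at most $e^{-n}$. So property 1 fails with probability at most $(2/e)^n$.

Property 2 holds for a single form. If it fails for $t\ge2$ forms, then their supports cover at most $2t+1$ variables. The probability that some $t$ forms do so is at most

$$\binom{8n}t\binom n{2t+1}\Big(\frac{2t+1}n\Big)^{4t}\le\Big(\frac{8en}t\Big)^te^{2t+1}\Big(\frac{3t}n\Big)^{2t-1}\le C_1^t\Big(\frac tn\Big)^{t-1}$$

for an absolute constant $C_1\ge2$. Take $c_1=1/(2C_1)$. For $t\le c_1n$ the last expression is at most $C_1^2(t/n)2^{2-t}$, and the sum over $t$ is $O(1/n)$. So for large $n$ both properties hold with positive probability. □
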